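\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,float}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\zh}{\hat{z}_{\kappa}}
\newcommand{\lh}{\hat{\lambda}_{\kappa}}

\begin{document}

\title{A Short Convergence Proof for Asynchronous Saddle Point Computation
in Large-Scale Mixed-Integer Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main convergence theorem of Fina and Hale for a
distributed asynchronous algorithm that approximately solves large-scale
mixed-integer linear programs (MILPs). The theorem bounds the distance from the
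agents' iterates to the saddle point of a regularized Lagrangian. Its original
proof rests on Tseng's rate theorem for partially asynchronous gradient
projection, a co-coercivity lemma, and a long cancellation argument. Ours uses two
textbook properties of projections and expands one square. It makes the constants
explicit and covers every dual stepsize in the original statement, including some
that the original argument does not reach. We also show by example that a separate
suboptimality bound in the same paper is false, and we prove a replacement.
\end{abstract}

\section{Introduction}

Task assignment, vehicle charging, and many other multi-agent problems combine
discrete local decisions with a few shared resource limits. The resulting
mixed-integer linear programs (MILPs) are often too large to solve exactly, so one
convexifies the local constraints, tightens the shared ones, and divides the work
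among agents \cite{vujanic}. Fina and Hale \cite{fina} do this with an
asynchronous gradient descent-ascent algorithm applied to a regularized
Lagrangian. Their main result, the Overall Primal Convergence theorem
\cite[Theorem 3]{fina}, bounds the distance from the primal iterates to the saddle
point.

In this work we reprove that theorem from first principles. The proof in
\cite{fina} has two substantial parts, and both can be removed. The first controls
the primal agents between dual updates by Tseng's theorem on partially
asynchronous gradient projection \cite{tseng}. But the Lagrangian is separable, so
each agent simply iterates a contraction on its own block. The second controls a
dual update by using a co-coercivity lemma from \cite{koshal} to cancel a quadratic
term. We show that the stated bound already has room for that term, so only the
sign of one inner product is needed.

Our argument builds on earlier analyses of regularized primal-dual methods.
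Comparing the primal iterate with the exact minimizer for the current multiplier is
the approach of \cite{koshal,hale,fina}, and we keep the use of Young's inequality
that produces the dual rate in \cite{fina}. Contraction arguments for gradient
projection are classical \cite{bertsekas}. Separability is noted in \cite{fina}
and used to reduce communication in its sequel \cite{sequel}, though both papers
obtain their primal rate from \cite{tseng}. The closest precedent for our dual
estimate is \cite[Theorem 3]{hendrickson}, which treats more general problems with
a dual stepsize independent of the constraints and error terms controlled by the
diameter of the feasible set. That result has a larger dual contraction factor and
an additional penalty term, so it does not give the bound in \cite{fina}.

This paper provides:
\begin{itemize}
\item A self-contained proof of the dual and primal bounds in
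\cite[Theorems 2 and 3]{fina}, with explicit constants
(Theorem~\ref{thm:main}).
\item An extension to larger primal stepsizes, under the dual stepsize condition
that the original proof actually uses (Proposition~\ref{prop:large}).
\item A counterexample to the suboptimality bound \cite[Theorem 1]{fina}, on which
the convergence theorem does not depend, and a valid replacement
(Example~\ref{ex:subopt} and Proposition~\ref{prop:subopt}).
\end{itemize}
Section~\ref{sec:prelim} sets up the problems. Section~\ref{sec:alg} states the
algorithm and proves the theorem. Section~\ref{sec:ex} works out two examples, and
Section~\ref{sec:concl} closes the paper.

\section{Preliminaries and Problem Statements}\label{sec:prelim}

This section recalls the setting of \cite{fina}. We write $[m]=\{1,\dots,m\}$,
$\mathbb{R}^y_+$ for the nonnegative orthant, $\|\cdot\|$ for the Euclidean norm
and its induced matrix norm, and $\Pi_S$ for the projection onto a nonempty closed
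convex set $S$. Projection onto a product of sets acts block by block. The point
$p=\Pi_S[\xi]$ is characterized within $S$ by $(\xi-p)^T(w-p)\le 0$ for all
$w\in S$. This gives two standard facts \cite[Section 3.3]{bertsekas}.
\begin{itemize}
\item[(P1)] For all $\xi,\xi'$ we have
$\|\Pi_S[\xi]-\Pi_S[\xi']\|^2\le(\xi-\xi')^T(\Pi_S[\xi]-\Pi_S[\xi'])$.
In particular, $\Pi_S$ is nonexpansive.
\item[(P2)] If $p$ minimizes a differentiable convex function $h$ over $S$, then
$p=\Pi_S[p-\tau\nabla h(p)]$ for every $\tau>0$.
\end{itemize}

There are $m$ local decision vectors $x_\ell$, each confined to a mixed-integer
polyhedral set $X_\ell$, and there are $y$ coupling constraints.

\begin{problem}[Original MILP]\label{prob:milp}
Minimize $\sum_{\ell=1}^m c_\ell^Tx_\ell$ subject to
$\sum_{\ell=1}^m A_\ell x_\ell\le b$ and $x_\ell\in X_\ell$ for all $\ell\in[m]$.
\end{problem}

Let $c=[c_1^T,\dots,c_m^T]^T$, $A=[A_1,\dots,A_m]$,
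$Z_\ell=\operatorname{conv}(X_\ell)$, and $Z=Z_1\times\dots\times Z_m$. With
$A_{\ell,j}$ denoting row $j$ of $A_\ell$, the tightening vector
$\rho\in\mathbb{R}^y_+$ of \cite{vujanic} has entries
\[
\rho_j=y\max_{\ell\in[m]}\Big(\max_{x_\ell\in X_\ell}A_{\ell,j}x_\ell
-\min_{x_\ell\in X_\ell}A_{\ell,j}x_\ell\Big).
\]

\begin{problem}[Relaxed MILP]\label{prob:relaxed}
Minimize $c^Tz$ subject to $g(z):=Az-b+\rho\le 0$ and $z\in Z$.
\end{problem}

\begin{assumption}[Nonempty and Compact]
$Z$ is a nonempty compact set.
\end{assumption}

We set $r=\max_{z\in Z}\|z\|$, so any two points of $Z$ are at most $2r$ apart.

\begin{assumption}[Slater's Condition]
Some $\bar z\in Z$ has $\sigma:=\min_{j\in[y]}(-g_j(\bar z))>0$.
\end{assumption}

For $\kappa=(\alpha,\delta)$ with $\alpha,\delta>0$, the regularized Lagrangian of
Problem~\ref{prob:relaxed} is
\[
L_\kappa(z,\lambda)=c^Tz+\frac{\alpha}{2}\|z\|^2+\lambda^Tg(z)
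-\frac{\delta}{2}\|\lambda\|^2 .
\]
It is strongly convex in $z$ and strongly concave in $\lambda$, so it has a unique
saddle point $(\zh,\lh)$ on $Z\times\mathbb{R}^y_+$. The algorithm is defined using
the following standard bound on $\lh$ (cf.\ \cite[Lemma 1]{hale}).

\begin{lem}[Dual Bound]\label{lem:dual}
Under Assumptions 1 and 2,\footnote{The formula displayed in
\cite[Lemma 1]{fina} has sign misprints. The value $R$ is the one its proof
yields, and the signs are corrected in \cite[Lemma 2]{sequel}.}
\[
\|\lh\|_1\le R:=\frac{c^T\bar z+\frac{\alpha}{2}\|\bar z\|^2+\|c\|r}{\sigma}.
\]
\end{lem}
\begin{IEEEproof}
For every $z\in Z$, the saddle point inequalities give
\begin{equation}\label{eq:saddle}
c^T\zh\le L_\kappa(\zh,0)\le L_\kappa(z,\lh)
\le c^Tz+\frac{\alpha}{2}\|z\|^2+\lh^Tg(z).
\end{equation}
Take $z=\bar z$, and use $\lh^Tg(\bar z)\le-\sigma\|\lh\|_1$ and
$c^T\zh\ge-\|c\|r$.
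\end{IEEEproof}

The same inequality relates $\zh$ to Problem~\ref{prob:milp}. The next result is
not needed for convergence. It replaces \cite[Theorem 1]{fina}, which
Example~\ref{ex:subopt} refutes.

\begin{prop}[Suboptimality Bound]\label{prop:subopt}
Under Assumptions 1 and 2, any solution $x^*$ of Problem~\ref{prob:milp} satisfies
$c^T\zh-c^Tx^*\le R\|\rho\|_\infty+\frac{\alpha}{2}r^2$.
\end{prop}
\begin{IEEEproof}
Take $z=x^*$ in \eqref{eq:saddle}. Since $g(x^*)\le\rho$, we have
$\lh^Tg(x^*)\le R\|\rho\|_\infty$.
\end{IEEEproof}

The first term is the cost of tightening the constraints, and it has a counterpart
in \cite[Theorem 3.3]{vujanic}.

\section{Distributed Algorithm}\label{sec:alg}

We first write down the update laws of \cite{fina} and then bound the error of
their iterates.

\subsection{Algorithm Definition}

Primal agent $i\in[m]$ owns the block $z_i\in Z_i$ and updates it with stepsize
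$\gamma$ at the times in a set $K^i\subseteq\{0,1,2,\dots\}$.

\begin{assumption}[Bounded Delays]
For some positive integer $B$, every set of $B$ consecutive times meets every
$K^i$.
\end{assumption}

In \cite{fina}, agent $i$ also stores delayed copies of the other primal blocks,
and their age is assumed bounded. We need no such assumption, because
$\nabla_{z_i}L_\kappa(z,\lambda)=c_i+\alpha z_i+A_i^T\lambda$ does not involve
those copies. We let $z(k)$ collect the blocks held by their owners at time $k$.

The vector $\lambda$ is also split into blocks. Dual agent $j$ keeps its block in
$M_j=\{\nu\ge0:\|\nu\|_1\le R\}$, so together the dual agents project onto
$\Lambda=\prod_jM_j\subseteq\mathbb{R}^y_+$. Lemma~\ref{lem:dual} gives
$\lh\in\Lambda$. Dual updates use stepsize $\beta$ and occur at times
$t_1B,t_2B,\dots$, where $0=t_0<t_1<t_2<\cdots$ are integers. As in
\cite[Lemmas 3 and 5]{fina}, all primal computations between times $t_{n-1}B$ and
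$t_nB$ use $\lambda(t_{n-1}B)$, and all dual agents then use $z(t_nB)$.

\begin{algorithm}[H]
\caption{(Fina and Hale \cite{fina})}\label{alg:main}
Choose $z(0)\in Z$ and $\lambda(0)\in\Lambda$. For $n=1,2,\dots$, put
$\mu=\lambda(t_{n-1}B)$ and do the following.
\begin{enumerate}
\item For $t_{n-1}B\le k<t_nB$, each primal agent $i$ sets
\[
z_i(k+1)=\begin{cases}
\Pi_{Z_i}\big[(1-\alpha\gamma)z_i(k)-\gamma(c_i+A_i^T\mu)\big] & k\in K^i,\\
z_i(k) & k\notin K^i.
\end{cases}
\]
\item The dual agents compute, block by block,
\[
\lambda(t_nB)=\Pi_\Lambda\big[(1-\beta\delta)\mu+\beta g(z(t_nB))\big].
\]
\end{enumerate}
\end{algorithm}

\subsection{Convergence Analysis}

Throughout, we use the constants
\[
q_p=|1-\alpha\gamma|,\qquad q_d=(1-\beta\delta)^2+\beta^2,\qquad
C=4r^2q_dq_p^2\|A\|^2+8r^2\beta^2q_p\|A\|^2 .
\]
Completing the square shows that the minimizer of $L_\kappa(\cdot,\lambda)$ over
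$Z$ is
\begin{equation}\label{eq:zeta}
\zeta(\lambda)=\Pi_Z\big[-(c+A^T\lambda)/\alpha\big].
\end{equation}
In particular, $\zh=\zeta(\lh)$. We begin with the behavior of the primal agents
between two dual updates.

\begin{lem}[Primal Convergence]\label{lem:primal}
Suppose Assumptions 1--3 hold and $0<\gamma<2/\alpha$. For $n\ge1$ and
$v=\zeta(\lambda(t_{n-1}B))$, Algorithm~\ref{alg:main} satisfies
\[
\|z(t_nB)-v\|\le q_p^{t_n-t_{n-1}}\|z(t_{n-1}B)-v\|\le 2rq_p^{t_n-t_{n-1}}.
\]
\end{lem}
\begin{IEEEproof}
Between times $t_{n-1}B$ and $t_nB$, agent $i$ applies one fixed map to its block
at least $t_n-t_{n-1}$ times. This map fixes $v_i$ by (P2), and it has Lipschitz
constant $q_p<1$ by (P1). So the first inequality holds for each block, and we
square and sum over blocks. The second holds because $z(t_{n-1}B),v\in Z$.
\end{IEEEproof}

We can now prove the main result.

\begin{thm}[Overall Convergence]\label{thm:main}
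Suppose Assumptions 1--3 hold, $0<\gamma\le1/(2\alpha)$, and $0<\beta\le1/\delta$.
For every $n\ge1$, the iterates of Algorithm~\ref{alg:main} satisfy
\begin{align}
\|\lambda(t_nB)-\lh\|^2&\le q_d^{n}\|\lambda(0)-\lh\|^2
+C\sum_{i=0}^{n-1}q_d^i,\label{eq:dual}\\
\|z(t_nB)-\zh\|&\le 2rq_p^{t_n-t_{n-1}}+\frac{\|A\|}{\alpha}
\Big(q_d^{n-1}\|\lambda(0)-\lh\|^2+C\sum_{i=0}^{n-2}q_d^i\Big)^{1/2},
\label{eq:primal}
\end{align}
where an empty sum is zero.
\end{thm}
\begin{IEEEproof}
Fix $n$ and write $z=z(t_nB)$, $v=\zeta(\lambda(t_{n-1}B))$,
$u=\lambda(t_{n-1}B)-\lh$, and $s=1-\beta\delta\ge0$. Applying (P1) to
\eqref{eq:zeta} gives
\begin{equation}\label{eq:sign}
u^TA(v-\zh)\le-\alpha\|v-\zh\|^2\le0
\qquad\text{and}\qquad
\|v-\zh\|\le\frac{\|A\|}{\alpha}\|u\|.
\end{equation}
Since $\lh$ maximizes $L_\kappa(\zh,\cdot)$ over $\Lambda$, (P2) gives
$\lh=\Pi_\Lambda[s\lh+\beta g(\zh)]$. Therefore
\begin{align}
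\|\lambda(t_nB)-\lh\|^2
&\le\|su+\beta A(z-\zh)\|^2\label{eq:one}\\
&\le s^2\|u\|^2+2s\beta\,u^TA(z-v)+4r^2\beta^2\|A\|^2\label{eq:two}\\
&\le q_d\|u\|^2+4r^2\|A\|^2\big(s^2q_p^2+\beta^2\big).\label{eq:three}
\end{align}
Here \eqref{eq:one} is nonexpansiveness of $\Pi_\Lambda$. For \eqref{eq:two}, expand
the square and use $u^TA(v-\zh)\le0$ and $\|z-\zh\|\le2r$. For \eqref{eq:three},
use $2s\beta\,u^TA(z-v)\le\beta^2\|u\|^2+s^2\|A(z-v)\|^2$ and the bound
$\|z-v\|\le2rq_p$ from Lemma~\ref{lem:primal}.

Because $s^2\le q_d$ and $1\le2q_p$, the last term of \eqref{eq:three} is at most
$C$, and induction on $n$ gives \eqref{eq:dual}. Finally, Lemma~\ref{lem:primal} and
\eqref{eq:sign} give
\[
\|z-\zh\|\le\|z-v\|+\|v-\zh\|\le2rq_p^{t_n-t_{n-1}}+\frac{\|A\|}{\alpha}\|u\|.
\]
Bounding $\|u\|$ by \eqref{eq:dual} at index $n-1$, which is an equality when
$n=1$, proves \eqref{eq:primal}.
\end{IEEEproof}

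Theorem~\ref{thm:main} contains \cite[Theorems 2 and 3]{fina}. Those results assert
\eqref{eq:dual} and \eqref{eq:primal}, with one more term in each sum, for
\begin{equation}\label{eq:printed}
0<\beta<\min\Big\{\frac{2\alpha}{\|A\|+2\alpha\delta},\,
\frac{2\delta}{1+\delta^2}\Big\}.
\end{equation}
They take $0<\gamma<\gamma_1$ and $q_p=1-\theta\gamma$, where $\gamma_1$ and
$\theta$ are positive constants left unspecified in \cite[Lemma 3]{fina}. The first
bound in \eqref{eq:printed} implies $\beta<1/\delta$, and the second is equivalent
to $q_d<1$. We have thus proved that lemma and both theorems with
\[
\theta=\alpha,\qquad\gamma_1=\frac{1}{2\alpha}.
\]
These values do not depend on $\beta$, $B$, or the number of agents. No larger
$\theta$ is valid in general: the first inequality of Lemma~\ref{lem:primal} is an
equality when $B=1$ and no projection is active.

\subsection{Larger Primal Stepsizes}

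The proof of \cite[Lemma 5]{fina} discards a term with coefficient
$\beta^2-2\beta(1-\beta\delta)\alpha/\|A\|^2$. This coefficient is nonpositive
exactly when
\begin{equation}\label{eq:squared}
\beta\le\frac{2\alpha}{\|A\|^2+2\alpha\delta},
\end{equation}
which need not follow from \eqref{eq:printed} when $\|A\|>1$.
Theorem~\ref{thm:main} does not require \eqref{eq:squared}. If it is assumed, then
every stepsize in Lemma~\ref{lem:primal} is allowed and the constant improves.

\begin{prop}\label{prop:large}
Suppose Assumptions 1--3 hold, $0<\gamma<2/\alpha$, and $\beta>0$ satisfies
\eqref{eq:squared}. Then \eqref{eq:dual} and \eqref{eq:primal} hold, even with $C$
replaced by $4r^2q_dq_p^2\|A\|^2$.
\end{prop}
\begin{IEEEproof}
Keep the notation of the previous proof, in which \eqref{eq:sign} and
\eqref{eq:one} used no restriction on $\gamma$. Condition \eqref{eq:squared} says
that $\beta\|A\|^2\le2\alpha s$. Hence $s\ge0$, and \eqref{eq:sign} gives
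\[
\|su+\beta A(v-\zh)\|^2
\le s^2\|u\|^2-\beta\big(2\alpha s-\beta\|A\|^2\big)\|v-\zh\|^2\le s^2\|u\|^2 .
\]
By \eqref{eq:one}, the triangle inequality, Lemma~\ref{lem:primal}, and the
Cauchy--Schwarz inequality in $\mathbb{R}^2$,
\[
\|\lambda(t_nB)-\lh\|^2\le\big(s\|u\|+2\beta rq_p\|A\|\big)^2
\le q_d\big(\|u\|^2+4r^2q_p^2\|A\|^2\big).
\]
The induction and the final triangle inequality are unchanged.
\end{IEEEproof}

\section{Numerical Examples}\label{sec:ex}

Two examples, both checkable by hand, mark the limits of these results. In both,
$m=4$, $y=1$, $X_\ell=\{0,1\}$, and $\bar z=0$. Then $Z=[0,1]^4$ and $r=2$. In both
examples the misprinted formula in \cite[Lemma 1]{fina} has the same value as $R$.
We write $\mathbf{1}=(1,1,1,1)^T$.

\begin{example}[Failure of the original suboptimality bound]\label{ex:subopt}
Let $\eta_\ell$ be the difference between the largest and smallest values of
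$c_\ell^Tx_\ell$ on $X_\ell$. The claim of \cite[Theorem 1]{fina} is
\begin{equation}\label{eq:false}
c^T\zh-c^Tx^*\le y\max_{\ell\in[m]}\eta_\ell
+\|c\|R\sqrt{\frac{\delta}{2\alpha}}+\frac{\alpha}{2}r .
\end{equation}
Take $A=[2,1,1,1]$, $b=3$, $c=(0,-1,-1,-1)^T$, $\alpha=1/10$, and $\delta=1/500$.
Then $\rho=2$, $g(z)=Az-1$, $R=2\sqrt3$, and $c^Tx^*=-3$. The optimality conditions
are satisfied by
\[
\zh=(0,\xi,\xi,\xi)^T,\qquad\lh=1-\alpha\xi,\qquad
\xi=\frac{1+\delta}{3+\alpha\delta}.
\]
The left side of \eqref{eq:false} is $3-3\xi>1.998$. The right side is
$1+0.6+0.1=1.7$, and it is only $1.8$ if the last $r$ is replaced by $r^2$. The
proof in \cite{fina} assumes that the mixed-integer blocks of a solution of
Problem~\ref{prob:relaxed} agree with those of $x^*$, which fails here because of
the tightening.
\end{example}

\begin{example}[A restriction on the stepsizes is needed]\label{ex:cycle}
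Take $A=\mathbf{1}^T$, $b=2$, $c=-\frac32\mathbf{1}$, and $\alpha=\delta=1$. Then
$\rho=1$, $g(z)=Az-1$, $R=6$, $\|A\|=2$, and $(\zh,\lh)=(\frac12\mathbf{1},1)$. The
stepsize $\beta=2/5$ satisfies \eqref{eq:printed} but not \eqref{eq:squared}. With
$\gamma=1$, $B=1$, $t_n=n$, and $\lambda(0)=\frac12$, the pair $(z(n),\lambda(n))$
alternates between $(\mathbf{1},\frac32)$ and $(0,\frac12)$. So $\|z(n)-\zh\|=1$ for
all $n\ge1$. Since $q_p=C=0$, the right side of \eqref{eq:primal} is
$(13/25)^{(n-1)/2}$, and the bound fails for $n\ge2$.

Thus, with $\theta=\alpha$, the range \eqref{eq:printed} cannot be combined with
$\gamma=1/\alpha$. In this sense our $\gamma_1$ is within a factor of two of the
best possible.
\end{example}

\section{Conclusion}\label{sec:concl}

The convergence theorem of \cite{fina} follows from a blockwise contraction, the
monotonicity of a projection, and one expanded square. This proof gives explicit
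constants and covers the whole stated range of dual stepsizes. Like the original,
the bound contains a term that in general does not vanish as $n$ grows, so it
guarantees convergence to a neighborhood of the saddle point. A natural next step
is a similarly short analysis of the error caused by rounding the final iterate to
a mixed-integer point.

\end{document}
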